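# A Sharp Cubic Law for the Generalized Two-Step Modulus-Based Iteration on a Laplacian Implicit Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia and Wang tested their generalized two-step modulus-based method on the five-point Laplacian of an $N\times N$ grid, $N$ even, with an alternating right-hand side and a cubic obstacle. We show that this problem has an explicit solution which is exponentially close to degenerate, and we study starts that exceed it by at least $e^{-o(N)}$ in every entry. With the zero obstacle, all $H$-compatible splittings with $\Omega_2\ge\operatorname{diag}(A)\Omega_1$ need at least order $N^3$ sweeps to identify the active set. For AOR splittings in an explicit range, which contains the parameters of Jia and Wang, identification takes
$$\Big(\frac{(4-\pi)\ln(2+\sqrt3)}{2\pi^2c}+o(1)\Big)N^3$$
outer iterations, where $c$ is a rational function of the parameters. The asymptotic convergence factor is nevertheless bounded away from one uniformly in $N$. In the AOR case we also cover the cubic obstacle, under two strict parameter inequalities and for starts within a fixed distance of the solution. Retuning within this range improves the constant of Jia and Wang's choice by less than 4%.

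*Keywords.* Implicit complementarity problem; modulus-based matrix splitting; active set identification; lower bound.

## 1. Introduction

Complementarity problems occur in linear, nonlinear and implicit forms, and splitting iterations are widely used for large sparse instances of all three. Given $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and a mapping $m:\mathbb R^n\to\mathbb R^n$, the implicit complementarity problem (ICP) [1] asks for a vector $u$ with
$$u-m(u)\ge0,\qquad w:=Au+q\ge0,\qquad (u-m(u))^Tw=0. \tag{1}$$

For $m\equiv0$ this is the linear complementarity problem. Bai [2] introduced modulus-based matrix splitting methods for it. Zhang [3] gave a two-step version, and Li [4] a version with two diagonal parameter matrices.

For general $m$, modulus-based methods were proposed by Hong and Li [5] and developed in [6–9]. Jia and Wang [10] combined two splittings with two parameter matrices in the GTMMS method. Their theorems give sufficient conditions for convergence, and their evidence for acceleration is numerical. Their first example is the five-point Laplacian on an $N\times N$ grid with $q=(-1,1,-1,1,\dots)^T$ and $m(u)=u^3$ entrywise. Their fastest method takes 23, 79 and 168 iterations for $N=20,30,40$. This growth is faster than that of the condition number, which has order $N^2$. It raises two questions: how slow can the method be on this example, and how much can a better choice of parameters help?

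The closest earlier results concern identification of the active set, a subject that goes back to Bertsekas [11]. Upper bounds on the identification time of proximal gradient methods were proved by Liang, Fadili and Peyré [12] and by Nutini, Schmidt and Hare [13]. The bound in [13] is essentially the condition number times the logarithm of the inverse complementarity margin. Mesh dependence of primal-dual active set methods is studied in [14]. We know of no earlier asymptotic formula for the identification time of a modulus-based method.

In this paper we answer both questions for even $N$ and for starts above the solution by a margin $e^{-o(N)}$.

- Theorem 4.1 gives an error lower bound that lasts for order $N^3$ sweeps. It covers all $H$-compatible splittings with $\Omega_2\ge\operatorname{diag}(A)\Omega_1$, even if they change during the iteration.
- Theorem 4.5 treats AOR splittings in the range (10). It gives the exact leading term of the identification time, and of the iteration count for exponentially small tolerances down to the complementarity margin. For a nonzero obstacle, two inequalities in (10) must be strict and the initial error must be below a constant independent of $N$.

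The mechanism is as follows. The positive entries of $w$ at the solution decay exponentially with the distance from two opposite sides of the square. The iteration feels a constraint only where this entry exceeds the current error. The error therefore diffuses in a rectangle that narrows as the error falls, and our constant is an integral over the principal eigenvalues of these rectangles.

The tables in [10] use the infeasible start $u^{(0)}=0$, which our lower bounds do not cover. Example 5.2 shows that some condition on the start is necessary.

Sec. 2 fixes the notation and solves the test problem. Sec. 3 recalls the method and proves two comparison lemmas. Sec. 4 contains the theorems, and Sec. 5 evaluates them for the parameters of [10].

## 2. Preliminaries

Inequalities, absolute values, powers and maxima of vectors are entrywise. We write $v^+=\max(v,0)$, $v^-=\max(-v,0)$ and $\mathbf 1=(1,\dots,1)^T$. We use the following notions.

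- An $M$-matrix has nonpositive off-diagonal entries and a nonnegative inverse.
- The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$.
- A splitting $A=E-F$ is $H$-compatible if $\langle A\rangle=\langle E\rangle-|F|$.

**Lemma 2.1.** [15] *A strictly diagonally dominant matrix with positive diagonal and nonpositive off-diagonal entries is an $M$-matrix, and so is each of its principal submatrices.*

Throughout, $N$ is even, $M=N+1$ and $V=\{1,\dots,N\}^2$. The node $p=(i,j)$ has number $i+(j-1)N$, and is called *odd* or *even* according to the parity of $i$. Let $B=L+U$ be the adjacency matrix of the grid, split into its strictly lower and upper triangular parts. We study (1) with
$$A=4I-B,\qquad q_p=(-1)^i,\qquad 0\le m(u)\le u^3\ \text{ for all }u\ge0. \tag{2}$$
The choice $m(u)=u^3$ is Example 5.1 of [10]. The choice $m\equiv0$ is also allowed.

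Put
$$\lambda=\ln(2+\sqrt3),\qquad \kappa_j=\frac{\cosh(\lambda(j-M/2))}{\cosh(\lambda M/2)},\qquad \bar j=\min(j,M-j).$$
Then $\kappa_0=\kappa_M=1$ and $4\kappa_j=\kappa_{j-1}+\kappa_{j+1}$, because $\cosh\lambda=2$. For $1\le j\le N$ we have
$$\tfrac12e^{-\lambda\bar j}\le\kappa_j\le2e^{-\lambda\bar j},\qquad \tfrac14\kappa_{j\pm1}\le\kappa_j\le\tfrac13. \tag{3}$$

**Lemma 2.2.** *Let $u^*_p=(1-\kappa_j)/2$ at odd nodes and $u_p^*=0$ at even nodes. Then $u^*$ solves (1). The vector $w^*=Au^*+q$ equals $0$ at odd nodes, $\kappa_j$ at even nodes with $i<N$, and $(1+\kappa_j)/2$ for $i=N$.*

*Proof.* The recurrence for $\kappa_j$ gives $w^*_p=0$ at odd nodes. At an even node, $w_p^*$ is one minus the sum of $u^*$ over the horizontal neighbours. By (2), $u^*-m(u^*)$ is zero at even nodes and positive at odd nodes. □

Thus the active set consists of the even nodes. Strict complementarity holds, but with a margin of order $e^{-\lambda N/2}$. We do not need uniqueness of the solution.

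For integers $\ell_1,\ell_2\ge0$, define
$$R(\ell_1,\ell_2)=\{(i,j):\ \ell_1<j<M-\ell_1,\ \ 0<i<M-\ell_2\}.$$
Then $R(0,0)=V$, and all grid neighbours of $R(\ell_1+1,\ell_2+1)$ lie in $R(\ell_1,\ell_2)$. For a nonempty $R=R(\ell_1,\ell_2)$, let
$$\psi_R(i,j)=\sin\frac{\pi i}{M-\ell_2}\,\sin\frac{\pi(j-\ell_1)}{M-2\ell_1}$$
on $R$, and let $\psi_R=0$ elsewhere. On $R$ we have $M^{-2}\le\psi_R\le1$ and
$$A\psi_R=\mu_R\psi_R,\qquad 0<\mu_R\le\frac{\pi^2}{(M-\ell_2)^2}+\frac{\pi^2}{(M-2\ell_1)^2}. \tag{4}$$

## 3. The generalized two-step modulus-based matrix splitting

Let $\Omega_1,\Omega_2$ be positive diagonal matrices and let $A\Omega_1=E'-F'=E''-F''$. We omit the stopping test, since we measure the true error.

**Method 3.1.** [10] (GTMMS with $J$ inner iterations)

*Step 1.* Choose $u^{(0)}$ and put $k=0$.

*Step 2.* Restart from
$$x^{(k,0)}=\tfrac12\big(\Omega_1^{-1}(u^{(k)}-m(u^{(k)}))-\Omega_2^{-1}(Au^{(k)}+q)\big).$$
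For $s=0,\dots,J-1$, solve
$$\begin{aligned}
(\Omega_2+E')x^{(k,s+\frac12)}&=F'x^{(k,s)}+(\Omega_2-A\Omega_1)|x^{(k,s)}|-Am(u^{(k)})-q,\\
(\Omega_2+E'')x^{(k,s+1)}&=F''x^{(k,s+\frac12)}+(\Omega_2-A\Omega_1)|x^{(k,s+\frac12)}|-Am(u^{(k)})-q.
\end{aligned}$$

*Step 3.* Put $u^{(k+1)}=\Omega_1(|x^{(k,J)}|+x^{(k,J)})+m(u^{(k)})$, increase $k$ by one and go to Step 2.

**Remark 3.2.** The term $Am(u^{(k)})$ is printed with a plus sign in [10, (8)]. We use the minus sign required by the fixed-point equation [10, (2)]. We also allow any number $S\ge0$ of half-steps after each restart. Method 3.1 has $S=2J$, and the one-step method of [6] has $S=J$.

The *identification time* $k_{\rm id}$ is the least $k$ such that, in outer iterations $k,k+1,\dots$, every inner vector $x$ is negative at even nodes and positive at odd nodes. We write $\varepsilon_k=\|u^{(k)}-u^*\|_\infty$.

Put $\Omega=\Omega_2\Omega_1^{-1}$, and let $E$ be $E'\Omega_1^{-1}$ or $E''\Omega_1^{-1}$ according to the half-step. To an inner vector $x$ of outer iteration $k$ we associate
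$$v=2\Omega_1x+m(u^{(k)}),\qquad \hat v=\max(v,m(u^{(k)}))=\Omega_1(|x|+x)+m(u^{(k)}).$$
Substitution turns a half-step into
$$(\Omega+E)v_{t+1}=(E-\Omega)v_t+2(\Omega-A)\hat v_t-2q. \tag{5}$$
The restart is (5) with $E=\Omega$ and $\hat v_t=u^{(k)}$. We call both restarts and half-steps *steps*, and number them consecutively from $v_0=\hat v_0=u^{(0)}$. Then $u^{(k)}=\hat v_{(S+1)k}$. If $u^{(0)}\ge0$, induction gives $\hat v_t\ge v_t^+$ for all $t$.

With $K=\Omega+E$ and $Q=K-2A$, equation (5) reads
$$Kv_{t+1}=Qv_t+2(\Omega-A)(\hat v_t-v_t)-2q. \tag{6}$$
A step is *admissible* if $\Omega\ge4I$ and $K=\Lambda-T$, where $\Lambda\ge8I$ is diagonal and $0\le T\le B$. Then Lemma 2.1 applies to $K$, and $Q=(\Lambda-8I)+2B-T\ge0$.

If $\Omega\ge4I$, the restart and all $H$-compatible half-steps are admissible. Indeed, $H$-compatibility forces the diagonal entries of $E$ to be at least $4$, and each off-diagonal entry to lie between that of $A$ and $0$.

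Let $\phi$ equal $\frac12$ at odd nodes and $0$ at even nodes, and put $h_t=v_t-\phi$. Let $\Pi$ be the coordinate projection onto the even nodes. We have $A\phi+q=0$ on $R(1,1)$. For admissible steps and $u^{(0)}\ge0$, equation (6) therefore gives
$$Kh_{t+1}\ge Qh_t+2B\Pi h_t^-\qquad\text{on }R(1,1). \tag{7}$$

The iteration need not be monotone, so $h_t$ may become negative. The next lemma shows that its negative part decays away from the boundary.

**Lemma 3.3.** *Let all steps be admissible and let $u^{(0)}\ge u^*$.*

*(i) For all $t,\ell\ge0$, we have $h_t^-\le(3/4)^\ell$ on $R(\ell,\ell)$.*

*(ii) Suppose $\Lambda\le\bar\Lambda I$ in every step, and define $\xi$ by $e^{-\xi}=1-2/\bar\Lambda$. If $h_t^-\le\nu$ on $R(\ell_1,\ell_2)$ for all $t\ge t_0$, then $h_t^-\le e^{-\xi\ell}\nu$ on $R(\ell_1+\ell,\ell_2+\ell)$ for all $t\ge t_0+\ell$.*

*Proof.* Consider row $p\in R(1,1)$ of (7). For an even neighbour $p'$, the terms at time $t$ sum to $(2-T_{pp'})h_{t,p'}+2h^-_{t,p'}\ge0$. Only the term at time $t+1$ remains, with coefficient $T_{pp'}\le1$. For an odd neighbour, the coefficients at the two times sum to $2$. There are at most two neighbours of each parity, so
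$$\Lambda_{pp}h^-_{t+1,p}\le(\Lambda_{pp}-8)h^-_{t,p}+6\max_{p'\sim p}\max(h^-_{t,p'},h^-_{t+1,p'}). \tag{8}$$
Part (ii) follows by induction on $\ell$.

For (i), we first show that $v_t\ge-\frac12\mathbf 1$. This holds for $t=0$. If it holds for $t$, then (6) and $\hat v_t-v_t\ge v_t^-$ give
$$Kv_{t+1}\ge-(\Lambda-8I)v_t^--2\cdot\mathbf 1\ge-\tfrac12(\Lambda-4I)\mathbf 1\ge-\tfrac12K\mathbf 1,$$
and $K^{-1}\ge0$ completes the induction. Hence $h_t^-\le1$, which is the case $\ell=0$.

Assume (i) for $\ell-1$ and let $p\in R(\ell,\ell)$. By (8), $h^-_{t+1,p}$ is at most a convex combination of $h^-_{t,p}$ and $(3/4)^\ell$. Initially, $h^-_{0,p}\le\kappa_j/2\le(3/4)^\ell$ by (3). Induction on $t$ proves (i). □

The following is a discrete maximum principle of the usual kind.

**Lemma 3.4.** *Let all steps be admissible, $u^{(0)}\ge0$, and $R=R(\ell_1,\ell_2)$ with $\ell_1,\ell_2\ge1$. Let $f\ge0$ vanish off $R$, and let $\delta,\nu\ge0$ and $\gamma_t\in[0,1]$. Suppose that*

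- *$2Af\le\gamma_tKf$ on $R$ for each step $t$ with $t_0\le t<t_1$;*
- *$h_t\ge-\nu$ on $R(\ell_1-1,\ell_2-1)$ for $t_0\le t\le t_1$;*
- *$h_{t_0}\ge\delta f-\nu$ on $R$.*

*Then $h_{t_1}\ge\delta f\prod_{t_0\le t<t_1}(1-\gamma_t)-\nu$ on $R$.*

*Proof.* Put $\delta_t=\delta\prod_{t_0\le s<t}(1-\gamma_s)$ and $y_t=h_t+\nu\mathbf 1-\delta_tf$. By (7) and $A\mathbf 1\ge0$,
$$Ky_{t+1}-Qy_t\ge2\nu A\mathbf 1+\delta_t(\gamma_tKf-2Af)\ge0\qquad\text{on }R.$$
Both $y_t$ and $y_{t+1}$ are nonnegative at the neighbours of $R$ outside $R$. If $y_t\ge0$ on $R$, it follows that $K_{RR}(y_{t+1}|_R)\ge0$. Lemma 2.1 then gives $y_{t+1}\ge0$ on $R$. □

## 4. Convergence theorems

We begin with general splittings.

**Theorem 4.1.** *Consider problem (2) with even $N\ge30$, and let $u^{(0)}\ge u^*+\delta\mathbf 1$ with $\delta>0$. Let all steps be admissible. The splitting may change at every half-step, and $\Omega_1,\Omega_2$ at every restart. Then there is an even node $p$ such that, for all $k$,*
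$$\varepsilon_k\ge u_p^{(k)}\ge\frac\delta2\exp\Big(-\frac{30(S+1)k}{N^2}\Big)-2\Big(\frac34\Big)^{N/4}. \tag{9}$$
*If $\delta=e^{-o(N)}$ and $N$ is large, the last term is at most half of the preceding one whenever $(S+1)k\le N^3/420$. If moreover $m\equiv0$, then $k_{\rm id}\ge\lfloor N^3/(420(S+1))\rfloor$.*

*Proof.* Let $\ell=\lfloor N/4\rfloor$, $R=R(\ell,\ell)$ and $\nu=(3/4)^{\ell-1}\le2(3/4)^{N/4}$. By (4), $\mu_R\le\pi^2(\frac{16}9+4)/N^2<58/N^2$. On $R$ we have $K\psi_R\ge(8I-B)\psi_R\ge4\psi_R$ and $h_0\ge\delta-\nu$.

By Lemma 3.3(i), Lemma 3.4 applies with $f=\psi_R$ and $\gamma_t=29/N^2$. For $N\ge30$ we have $1-\gamma_t\ge e^{-30/N^2}$. An even node $p$ nearest to the centre of $R$ has $\psi_R(p)\ge\frac12$ and $\hat v_{t,p}\ge h_{t,p}$. This proves (9).

The second assertion follows from $30/420<\frac14\ln\frac43$. If $m\equiv0$, then $u_p^{(k)}>0$ means that the last inner vector of iteration $k-1$ is positive at $p$. Hence $k_{\rm id}\ge k$. □

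We now turn to the AOR methods. Let $\Omega=4\theta I$. Each outer iteration uses the same sequence of $S$ half-steps, each with $E=(4I-\beta L)/\alpha$ or $E=(4I-\beta U)/\alpha$, where $\alpha>0$. Alternating the two gives the GTMAOR method of [10].

**Assumption (H).** The sequence of half-steps and the parameters are independent of $N$, and
$$\theta\ge1,\qquad \theta+\frac1\alpha\ge2,\qquad 0\le\beta\le\alpha,\qquad \beta<2. \tag{10}$$
Unless $m\equiv0$, the first two inequalities are strict.

We assume (H) for the rest of this section. All steps are then admissible. Constants may depend on the parameters, but not on $N$.

Let $\sigma$ be the sum of the stencil coefficients of $K$. It equals $8\theta$ for the restart and $4\theta+(4-2\beta)/\alpha$ for a half-step, so $\sigma\ge6$. The sum of $2/\sigma$ over one outer iteration is $c/4$, where
$$c=\frac1\theta+\frac{4\alpha S}{2\alpha\theta+2-\beta}. \tag{11}$$

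The first lemma supplies a barrier with the sharp decay rate.

**Lemma 4.2.** *Suppose $\tau:=3\sqrt{\mu_R}\le1$, and let $f=\psi_R^{1+\tau}$. Then $2Af\le\gamma Kf$ on $R$, with $\gamma=2(1+2\tau)\mu_R/\sigma$.*

*Proof.* Fix $p\in R$. Let $r_1,\dots,r_4$ be the values of $\psi_R$ at the four lattice neighbours of $p$, divided by $\psi_R(p)$. They lie in $[0,2]$, and $\sum_i(1-r_i)=\mu_R$. For $r\in[0,2]$,
$$r^{1+\tau}\ge1+(1+\tau)(r-1)+\tfrac\tau4(r-1)^2,\qquad |r^{1+\tau}-1|\le3|r-1|.$$
With $X=\max_i|r_i-1|$, we obtain $(Af)_p/f_p\le(1+\tau)\mu_R-\tau X^2/4$ and $(Kf)_p/f_p\ge\sigma-6X$. Therefore
$$\frac{(\gamma Kf-2Af)_p}{f_p}\ge2\tau\mu_R-6\gamma X+\frac\tau2X^2\ge2\tau\mu_R-\frac{18\gamma^2}\tau.$$
The last expression is nonnegative, since $\gamma\le\mu_R$ and $\tau^2=9\mu_R$. □

For the upper bound we use weighted $\ell^1$ norms, which remain effective for $\alpha>1$. Write $\langle f,z\rangle=\sum_{p\in V}f_pz_p$.

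For a given step, let $\mathcal A,\mathcal K,\mathcal Q,\mathcal E$ be the translation-invariant operators on $\mathbb Z^2$ with the stencils of $A$, $K^T$, $Q^T$, $|E-\Omega|^T$. The Neumann series shows that $\mathcal K^{-1}$ has a nonnegative, exponentially decaying kernel of mass $1/\sigma$. Comparing Neumann series termwise gives $K^{-T}(f|_V)\le(\mathcal K^{-1}f)|_V$ for $f\ge0$. The operator
$$\mathcal G=\mathcal Q\mathcal K^{-1}=I-2\mathcal K^{-1}\mathcal A$$
is convolution with a probability distribution with exponential tails. Let $\mathcal P=\mathcal G_0\cdots\mathcal G_S$ be the product over one outer iteration, step $0$ being the restart.

The coefficients of $\mathcal Q$ sum to $\sigma$. Those of $\mathcal E$ vanish for the restart. For a half-step they sum to
$$\sigma-8\min(\theta,1/\alpha)+4\beta/\alpha<\sigma,$$
by (10).

Call $f:\mathbb Z^2\to(0,\infty)$ *slow* if $f_{p'}\le e^{\eta_0}f_p$ for all neighbours $p,p'$. We fix $\eta_0>0$ so small that, for some $\rho\in(0,1)$ and every slow $f$:

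- the convolutions above converge;
- $\mathcal Ef\le\rho\,\mathcal Qf$;
- any product of at most $S+1$ operators $\mathcal G_s$ maps $f$ to a function between $f/2$ and $2f$.

Convolution with a nonzero nonnegative kernel preserves slowness.

**Lemma 4.3.** *There are constants $\delta_1,c_1\in(0,1)$ and $C_1\ge1$ with the following property. Let $u^{(k)}\ge0$ and, unless $m\equiv0$, let $\varepsilon_k\le\delta_1$. Put $v^*=u^*-\Omega^{-1}w^*$. Then every $v$ computed in outer iteration $k$ satisfies $\|v-v^*\|_\infty\le C_1\varepsilon_k$. Moreover, for every slow $f$,*
$$\langle f,|u^{(k+1)}-u^*|\rangle\le\langle\mathcal Pf-c_1\mathbf 1_{Y_k}f,\ |u^{(k)}-u^*|\rangle, \tag{12}$$
*where $Y_k=\{(i,j)\in V:\kappa_j\ge16\theta\varepsilon_k\}$.*

*Proof.* Number the states of this outer iteration by $s=0,\dots,S+1$, so that $\hat v_0=u^{(k)}$ and $\hat v_{S+1}=u^{(k+1)}$. Put $e_s=v_s-v^*$ and $z_s=\hat v_s-u^*$. The pair $(v^*,u^*)$ is stationary for (5), so
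$$K_se_{s+1}=Q_sz_s+(E_s-\Omega)(e_s-z_s). \tag{13}$$
In particular $e_1=(I-A/(4\theta))z_0$, and $\|e_1\|_\infty\le\varepsilon_k$. Define
$$\bar e_{s+1}=K_s^{-1}\big(Q_s|z_s|+|E_s-\Omega|\,|e_s-z_s|\big)\ge|e_{s+1}|,$$
and, for $1\le s\le S+1$,
$$y_s=v_s^+-u^*,\qquad g_s=\bar e_s-|y_s|,\qquad d_s=\hat v_s-v_s^+\ge0.$$
Here $g_s$ is the mass lost by cancellation and projection, and $d_s$ is the mass added by the obstacle.

Since $(v^*)^+=u^*$, each entry of $y_s$ lies between $0$ and the corresponding entry of $e_s$. Hence $|e_s-y_s|\le g_s$. As $z_s=y_s+d_s$, we get
$$|z_s|+\rho|e_s-z_s|\le\bar e_s-(1-\rho)g_s+2d_s. \tag{14}$$

Put $f_{S+1}=f$ and $f_s=\mathcal G_sf_{s+1}$. The function $\mathcal K_s^{-1}f_{s+1}$ is slow, so
$$\langle f_{s+1},\bar e_{s+1}\rangle\le\langle f_s,\ |z_s|+\rho|e_s-z_s|\rangle,$$
and the term with $\rho$ is absent for $s=0$. Chaining these inequalities with (14), and writing $g=\sum_s g_s$ and $d=\sum_s d_s$, we obtain
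$$\langle f,|z_{S+1}|\rangle\le\langle\mathcal Pf,|z_0|\rangle-\tfrac{1-\rho}2\langle f,g\rangle+4\langle f,d\rangle. \tag{15}$$

*The obstacle term.* If $m\equiv0$, then $d=0$ and $|z_s|\le|e_s|$ for $s\ge1$. The bound $\|e_s\|_\infty\le C_1\varepsilon_k$ then follows from (13) and $\|K_s^{-1}\|_\infty\le\frac14$.

Otherwise we prove that bound by induction on $s$. Suppose $\|e_s\|_\infty\le C\varepsilon_k$. For small $\delta_1$, at odd nodes we have
$$v_s\ge\tfrac13-C\delta_1>(\tfrac12+\delta_1)^3\ge m(u^{(k)}),$$
so $d_s=0$ there. At even nodes $d_s\le z_0^3$. Thus $\|z_s\|_\infty\le\|e_s\|_\infty+\varepsilon_k$, and (13) bounds $e_{s+1}$.

Next, the strict inequalities in (H) give a constant $c_0\in(0,1)$ with $K_s^{-1}Q_s\ge c_0I$ for all $s$. At an even node $z_0\ge0$ and $z_s\ge y_s\ge0$, and therefore $y_{s+1}\ge c_0z_s-g_{s+1}$. It follows that $y_s\ge c_0^{S+1}z_0-g$ there.

If $d_s>0$ at that node, then $y_s<z_0^3$. For $\delta_1^2\le\frac12c_0^{S+1}$, this forces $g\ge\frac12c_0^{S+1}z_0$, and so
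$$d_s\le z_0^3\le2c_0^{-S-1}\delta_1^2\,g.$$
Decreasing $\delta_1$, we get $4d\le\frac{1-\rho}4g$. In both cases, the last two terms of (15) therefore sum to at most $-\frac{1-\rho}4\langle f,g_1\rangle$.

*The loss on $Y_k$.* Each $p\in Y_k$ has an even neighbour $p'\in V$. By (3) and Lemma 2.2, $w^*_{p'}\ge4\theta\varepsilon_k$. Hence $v_{1,p'}\le0$ and $y_{1,p'}=0$, so that
$$g_{1,p'}=\bar e_{1,p'}\ge\frac{(B|z_0|)_{p'}}{4\theta}.$$
Summing over these nodes $p'$ gives $\langle f,g_1\rangle\ge\frac{e^{-\eta_0}}{4\theta}\langle\mathbf 1_{Y_k}f,|z_0|\rangle$. This proves (12). □

Put $C_0=\sum_{p\in\mathbb Z^2}e^{-\eta_0\|p\|_1}$ and $c_2=1/(32\theta C_0C_1)$. Let $\delta_0=1$ if $m\equiv0$, and $\delta_0=\delta_1/C_0$ otherwise. Define
$$\mu(a,b)=\frac{\pi^2}{(1-b)^2}+\frac{\pi^2}{(1-2a)^2},\qquad \mu(a)=\mu(a,0).$$

**Lemma 4.4.** *Let $u^{(0)}\ge0$ and $\varepsilon_0\le\delta_0$. For large $N$ and all $k'\ge k$, the following hold.*

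*(i) $\varepsilon_{k'}\le C_0\varepsilon_k$.*

*(ii) Fix $0\le a<\frac12$ and $0<\mu'<\mu(a)$. If $a=0$ or $\varepsilon_k\le c_2e^{-\lambda aM}$, then*
$$\varepsilon_{k'}\le CN^2\varepsilon_k\exp\Big(-\frac{c\mu'(k'-k)}{4M^2}\Big).$$
*Here $C$ and the required size of $N$ may depend on $a$ and $\mu'$.*

*(iii) If $\varepsilon_k\le c_2e^{-\lambda M/2}$, then $k_{\rm id}\le k$ and $\|u^{(k'+1)}-u^*\|_1\le(1-c_1)\|u^{(k')}-u^*\|_1$.*

*Proof.* (i) Fix $p\in V$ and take $f_{p'}=e^{-\eta_0\|p'-p\|_1}$. Each $\mathcal P^rf$ is slow and has total mass $C_0$. As long as Lemma 4.3 applies, (12) gives
$$|u^{(k')}_p-u_p^*|\le\langle\mathcal P^{k'-k}f,|u^{(k)}-u^*|\rangle\le C_0\varepsilon_k.$$
Taking $k=0$ shows by induction that Lemma 4.3 applies at every iteration.

(ii) By (i) and (3), all nodes with $\bar j\le aM$ belong to $Y_{k'}$ for every $k'\ge k$. Choose $r\in(0,1)$ with $r^2\mu(a)>\mu'$. Let $W$ be a smooth positive function on $\mathbb R^2$, constant outside a compact set, such that
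$$W(s_1,s_2)=\cos\big(\pi r(s_1-\tfrac12)\big)\cos\frac{\pi r(s_2-\frac12)}{1-2a}$$
near $[0,1]\times[a,1-a]$. There $\nabla^2W=-r^2\mu(a)W$.

For large $N$, the weight $f_p=W(p/M)$ is slow. Taylor's formula gives $(\mathcal Af)_p=-M^{-2}(\nabla^2W)(p/M)+O(M^{-3})$. Convolution with a fixed probability kernel with exponential tails changes $(\nabla^2W)(p/M)$ by $O(M^{-1})$. Since
$$\mathcal P-I=-2\sum_{s=0}^S\mathcal G_0\cdots\mathcal G_{s-1}\mathcal K_s^{-1}\mathcal A,$$
we obtain, uniformly in $p$,
$$(\mathcal Pf)_p=f_p+\frac c{4M^2}(\nabla^2W)(p/M)+O(M^{-3}).$$
Consequently $\mathcal Pf-c_1\mathbf 1_{Y_{k'}}f\le(1-c\mu'/(4M^2))f$ on $V$. Off $Y_{k'}$ this follows from the equation for $W$. On $Y_{k'}$ the constant $c_1$ dominates all terms of order $M^{-2}$. Now iterate (12), and use that $W$ is bounded above and away from zero.

(iii) Here $Y_{k'}=V$, so (12) with $f=1$ gives the contraction. At even nodes, every $v$ computed from iteration $k$ on satisfies $v_p\le C_0C_1\varepsilon_k-\kappa_j/(4\theta)<0$. At odd nodes $v_p\ge\frac13-o(1)$, while the obstacle is at most $\frac18+o(1)$. So all inner vectors have the required signs. □

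For $0\le a\le\frac12$, let
$$\Phi(a)=\int_0^a\frac{4\lambda}{\mu(s)}\,ds=\frac{2\lambda}{\pi^2}\Big(2a+\arctan(1-2a)-\frac\pi4\Big).$$

**Theorem 4.5.** *Consider problem (2) under Assumption (H), with $c$ given by (11). Let $N\to\infty$ through even integers, and suppose*
$$e^{-o(N)}\mathbf 1\le u^{(0)}-u^*\le\delta_0\mathbf 1.$$

*(i) For each fixed $a\in(0,\frac12]$, the least $k$ with $\varepsilon_k\le e^{-\lambda aN}$ is $(\Phi(a)/c+o(1))N^3$.*

*(ii) The identification time is*
$$k_{\rm id}=\Big(\frac{\Phi(1/2)}c+o(1)\Big)N^3,\qquad \Phi(1/2)=\frac{(4-\pi)\ln(2+\sqrt3)}{2\pi^2}=0.05727\ldots$$

*(iii) From an index of size $(\Phi(1/2)/c+o(1))N^3$ onwards, each outer iteration multiplies $\|u^{(k)}-u^*\|_1$ by at most $1-c_1$, where $c_1>0$ is independent of $N$.*

*Proof. Upper bounds.* Fix $a\in(0,\frac12]$ and a partition $0=a_0<\dots<a_{r_*}=a$. By Lemma 4.4(ii), reducing the error from $c_2e^{-\lambda a_rM}$ (from $\varepsilon_0$ if $r=0$) to $c_2e^{-\lambda a_{r+1}M}$ takes at most
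$$\Big(\frac{4\lambda(a_{r+1}-a_r)}{c\,\mu(a_r)}+o(1)\Big)N^3$$
iterations. Summing and refining the partition, we see that the level $c_2e^{-\lambda aM}$ is reached within $(\Phi(a)/c+o(1))N^3$ iterations. Together with Lemma 4.4(iii), this proves (iii) and the upper bounds in (i) and (ii).

Put $k(a)=\lceil\Phi(a)N^3/c\rceil$. The function $\Phi$ is strictly increasing. Apply the preceding result to any $a'<a$, use Lemma 4.4(i), and let $a'\uparrow a$. This gives
$$\sup_{k\ge k(a)-2M}\varepsilon_k\le e^{-(\lambda a-o(1))N}\qquad(0<a\le\tfrac12). \tag{16}$$

*Lower bounds.* Fix $a\in(0,\frac12)$ and the even node $p_0=(2,N/2)$. We claim that
$$v_{(S+1)k(a),\,p_0}\ge e^{-(\lambda a+o(1))N}. \tag{17}$$
To prove this, we apply Lemma 3.4 on a decreasing sequence of rectangles.

Let $\xi$ be as in Lemma 3.3(ii), so that $0<\xi\le\ln\frac43$. Fix $b_*>0$ with $a+b_*<\frac12$, and $L_0>0$ such that
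$$\mu(s+b,b)\le(1+L_0b)\mu(s)\qquad(0\le s\le a,\ 0\le b\le b_*).$$
Put $L_1=4\lambda L_0/\xi$, and take any $\eta>0$ with $\eta e^{L_1a}\le b_*$. Then choose an integer $r_*$ so large that $\Delta=a/r_*$ satisfies $\Delta\le1/L_1$ and $\lambda\Delta<\xi\eta/2$. None of these numbers depends on $N$. For $0\le r\le r_*$, define
$$a_r=r\Delta,\qquad b_r=\eta e^{L_1a_r},\qquad t_r=(S+1)k(a_r),$$
$$R_r=R\big(\lfloor(a_r+b_r)M\rfloor,\lfloor b_rM\rfloor\big),\qquad \chi_r=\lambda\Delta\sum_{s=0}^{r-1}(1+L_0b_s).$$
The rectangles decrease with $r$ and contain $p_0$ for large $N$. Since $\Delta\sum_{s\le r}b_s\le b_r(\Delta+1/L_1)$, we have, for $r<r_*$,
$$\chi_{r+1}\le\lambda a_{r+1}+\tfrac12\xi b_r<\lambda a_r+\xi b_r. \tag{18}$$

We first control the boundary values. Let $R_r'$ be the rectangle obtained from $R_r$ by decreasing both of its parameters by one. We show that, for all $t\ge t_r$,
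$$h_t\ge-\nu_r\ \text{ on }R_r',\qquad \nu_r=e^{-(\lambda a_r+\xi b_r-o(1))N}. \tag{19}$$
For $r=0$ this follows from Lemma 3.3(i). For $r\ge1$, we have $|v^*-\phi|\le\kappa_j\le2e^{-\lambda a_rM}$ on $R(\lfloor a_rM\rfloor,1)$. By (16) and Lemma 4.3, $|h_t|\le e^{-(\lambda a_r-o(1))N}$ on that rectangle for all $t\ge t_r-M$. Lemma 3.3(ii) with $\ell=\lfloor b_rM\rfloor-2$ now gives (19).

Next we show by induction on $r$ that
$$h_{t_r}\ge e^{-(\chi_r+o(1))N}\qquad\text{on }R_r. \tag{20}$$
For $r=0$ we have $h_0\ge e^{-o(N)}-\kappa_j/2$, and $\kappa_j$ is exponentially small on $R_0$.

Assume (20) for some $r<r_*$. Take $f$ and $\gamma_t$ from Lemma 4.2 for $R_r$. Then $\tau=O(N^{-1})$, $\gamma_t=O(N^{-2})$ and $M^{-4}\le f\le1$ on $R_r$. By (4), (11) and the monotonicity of $\mu$,
$$\begin{aligned}
\sum_{t_r\le t<t_{r+1}}\gamma_t&\le\Big(\tfrac14\mu(a_r+b_r,b_r)\big(\Phi(a_{r+1})-\Phi(a_r)\big)+o(1)\Big)N\\
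&\le\big(\lambda\Delta(1+L_0b_r)+o(1)\big)N.
\end{aligned}$$
Lemma 3.4 and (19) give $h_{t_{r+1}}\ge e^{-(\chi_{r+1}+o(1))N}-\nu_r$ on $R_r$. By (18), $\nu_r$ is negligible beside the first term. This proves (20) for $r+1$.

Finally, (18) gives $\chi_{r_*}\le\lambda a+\frac12\xi\eta e^{L_1a}$. Since $\eta$ can be arbitrarily small and $h_t=v_t$ at $p_0$, the claim (17) follows.

By (17) and Lemma 4.4(i), $\varepsilon_k\ge e^{-(\lambda a+o(1))N}$ for all $k\le k(a)$. Applying this to every $a'$ below a given $a\in(0,\frac12]$ proves the lower bound in (i).

By (2) and (16), the obstacle at $p_0$ in iteration $k(a)-1$ is at most $e^{-(3\lambda a-o(1))N}$. For large $N$ this is smaller than the right side of (17). So the last inner vector of that iteration is positive at $p_0$, and $k_{\rm id}\ge k(a)$. Letting $a\uparrow\frac12$ completes the proof of (ii). □

**Remark 4.6.** For fixed $0<\delta\le\min(\delta_0,\frac12)$, the start $u^{(0)}=u^*+\delta\mathbf 1$ is covered by both theorems. It satisfies $Au^{(0)}+q\ge0$ and $u^{(0)}\ge m(u^{(0)})$, so it is feasible, as Method 3.5 of [10] prescribes.

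**Remark 4.7.** For $m\equiv0$, $S=0$ and $\theta=2$, the iteration is the projected gradient method with step $1/8$. In this setting, [13, Corollary 1] bounds the identification time by
$$\frac8{\lambda_{\min}(A)}\ln\frac{16\|u^{(0)}-u^*\|_2}{\min_j\kappa_j}=\Big(\frac{2\lambda}{\pi^2}+o(1)\Big)N^3.$$
Theorem 4.5 shows that, for the starts considered here, this bound has the right order and is too large by the factor $2/(4-\pi)\approx2.33$.

## 5. Numerical consequences

The numbers in this section are evaluations of the formulas above, or are quoted from [10]. We report no new computer runs.

**Example 5.1.** Jia and Wang take $J=3$ and $\alpha=\beta=1.2$. Their parameter matrices correspond to $\theta=5$ for TMSOR and $\theta=1.2$ for GTMSOR. Both choices satisfy (H) with the cubic obstacle.

Table 1: Constants of Theorem 4.5 for $J=3$

| Method | $\theta$ | $\alpha$ | $\beta$ | $c$ | $\lim k_{\rm id}/N^3$ |
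|---|---|---|---|---|---|
| TMSOR | 5 | 1.2 | 1.2 | 2.450 | 0.02338 |
| GTMSOR | 1.2 | 1.2 | 1.2 | 8.659 | 0.00661 |
| GTMJ ($m\equiv0$) | 1 | 1 | 0 | 7 | 0.00818 |
| GTMGS ($m\equiv0$) | 1 | 1 | 1 | 9 | 0.00636 |

In the range (10) we have $\theta+1/\alpha-\beta/(2\alpha)\ge\frac32$. Hence, for $S\ge1$,
$$c\le1+\tfrac43S,$$
with equality only at $\theta=\alpha=\beta=1$. For $J=3$, no retuning in this range lowers the leading constant of GTMSOR by as much as 4%.

The constant $c$ depends on $\Omega_1,\Omega_2$ only through their quotient, and it does not depend on the directions of the sweeps. In the setting of Theorem 4.5, alternating two splittings therefore gains nothing at leading order over repeating one of them.

The limiting ratio between TMSOR and GTMSOR is about $3.53$. Table 1 of [10] gives $529/168\approx3.15$ at $N=40$. Those runs start from zero and use a residual test, so our theorems do not apply to them and the comparison is only indicative.

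**Example 5.2.** The condition on the start cannot be dropped. Take GTMJ, that is $\Omega=E=4I$, with $u^{(0)}=0$ and any $m$ as in (2). Equation (5) becomes $v_{t+1}=(B\hat v_t-q)/4$.

By induction, $\hat v_t$ vanishes at even nodes, is nondecreasing in $t$, and is at most $u^*$. Indeed, at even nodes $v_{t+1}\le-w^*/4<0$ and the obstacle is zero. On each odd column the update is the Jacobi iteration for $\operatorname{tridiag}(-1,4,-1)\,y=\mathbf 1$ started from zero. This iteration increases to its solution, so it stays above the obstacle.

Consequently, with $t=(2J+1)k$,
$$\varepsilon_k\le2^{-t-1},\qquad \big|(Au^{(k)}+q)^T(u^{(k)}-m(u^{(k)}))\big|\le N^2\,2^{-t-2}.$$
For $N=40$ and $J=3$, the residual tolerance $10^{-5}$ of [10] is met within four outer iterations, against the 168 reported there for GTMSOR from the same start.

Here $k_{\rm id}=0$. From the feasible start $u^*+\delta\mathbf 1$ with $m\equiv0$, the same method has $k_{\rm id}\sim\Phi(1/2)N^3/7$, however small the fixed $\delta>0$ is.

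## References

[1] J.-S. Pang, On the convergence of a basic iterative method for the implicit complementarity problem, J. Optim. Theory Appl., 37 (1982) 149–162.

[2] Z.-Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, Numer. Linear Algebra Appl., 17 (2010) 917–933.

[3] L.-L. Zhang, Two-step modulus-based matrix splitting iteration method for linear complementarity problems, Numer. Algor., 57 (2011) 83–99.

[4] W. Li, A general modulus-based matrix splitting method for linear complementarity problems of H-matrices, Appl. Math. Lett., 26 (2013) 1159–1164.

[5] J.-T. Hong, C.-L. Li, Modulus-based matrix splitting iteration methods for a class of implicit complementarity problems, Numer. Linear Algebra Appl., 23 (2016) 629–641.

[6] A. Wang, Y. Cao, Q. Shi, Convergence analysis of modulus-based matrix splitting iterative methods for implicit complementarity problems, J. Inequal. Appl., 2018, Article 2.

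[7] Y. Cao, A. Wang, Two-step modulus-based matrix splitting iteration methods for implicit complementarity problems, Numer. Algor., 82 (2019) 1377–1394.

[8] Y. Wang, J.-F. Yin, Q.-Y. Dou, R. Li, Two-step modulus-based matrix splitting iteration methods for a class of implicit complementarity problems, Numer. Math. Theor. Meth. Appl., 12 (2019) 867–883.

[9] H. Zheng, S. Vong, A modified modulus-based matrix splitting iteration method for solving implicit complementarity problems, Numer. Algor., 82 (2019), doi:10.1007/s11075-018-0614-z.

[10] L. Jia, X. Wang, A generalized two-step modulus-based matrix splitting iteration method for implicit complementarity problems of $H_+$-matrices, Filomat, 33 (2019) 4875–4888.

[11] D. P. Bertsekas, On the Goldstein–Levitin–Polyak gradient projection method, IEEE Trans. Automat. Control, 21 (1976) 174–184.

[12] J. Liang, J. Fadili, G. Peyré, Activity identification and local linear convergence of forward–backward-type methods, SIAM J. Optim., 27 (2017) 408–437.

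[13] J. Nutini, M. Schmidt, W. Hare, "Active-set complexity" of proximal gradient: How long does it take to find the sparsity pattern?, arXiv:1712.03577.

[14] I. P. A. Papadopoulos, M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622.

[15] A. Berman, R. J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, Philadelphia (1994).
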